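# THE CONVERGENCE SET OF A GENERALIZED MARKOV DECISION PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Koehler showed that the starting vectors from which value iteration solves an essentially Leontief program with bounded objective form a convex set $C$. We prove a converse: every closed convex subset of $R^r$ is an affine section of $C$ for an ordinary undiscounted process with $r+5$ states, and one fixed process yields all those that contain no line. Open sets behave differently. For any process, a bounded open section can be approximated within $\varepsilon$ by the projection of a polyhedron with $O(\log(1/\varepsilon))$ inequalities. Open Euclidean balls occur, but the set of positive definite $3\times3$ matrices of trace one does not. We also show that convergence on $C$ is always geometric and determine its worst asymptotic rate.*

**Résumé.** — *Tout convexe fermé de dimension finie est une section affine du domaine de convergence de l'itération sur les valeurs pour un processus de décision markovien fini. Les sections ouvertes bornées admettent, elles, des approximations par projections de polyèdres de taille logarithmique. Sur ce domaine, la convergence est toujours géométrique.*

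## 1. INTRODUCTION

A linear program with Leontief constraints can be solved by value iteration, with no matrix inversion. This led Koehler [9, 10] to study decision processes whose transition matrices are only required to be non-negative, one of them having spectral radius below one. In this generality the iteration does not succeed from every starting vector. Koehler proved that the set $C$ of successful starting vectors is convex and closed downward, and he determined when it is the whole space in the irreducible case. We ask what $C$ can be when it is not the whole space.

Section 3 gives an exact description of $C$ as the intersection of a closed convex set and an open set, and shows that convergence is geometric. The set $C$ is closed if no decision has spectral radius above one. It is open exactly when the dual program is strictly feasible.

Section 4 shows that every closed convex set is a section of a convergence set. For processes with all spectral radii at most one, the sections are therefore *exactly* the closed convex sets.

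Section 5 shows that the corresponding statement for open sets is false, whatever the spectral radii. Bounded open sections admit polyhedral approximations of the logarithmic size that Ben-Tal and Nemirovski [2] obtained for balls. This excludes the positive definite $3\times3$ matrices of trace one.

Geometric convergence for stochastic matrices is due to Schweitzer and Federgruen [11]. Akian, Gaubert and Lemmens [1] study stable fixed points and periodic orbits of convex monotone maps. Yu [18] gives sufficient conditions on the starting vector in total cost problems, and Varonka and Watanabe [14] ask when an orbit hits a given vector. These papers do not determine the possible shapes of $C$. A convex set in $R^{r+2}$ having all closed convex subsets of the unit ball of $R^r$ as sections was constructed directly by Grząślewicz [7]. Here such a set arises from a finite decision process with rational data.

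## 2. PROBLEM STATEMENT

We study the program

$$\text{Max } c'x\quad\text{subject to}\quad Bx=b,\quad x\ge0, \tag{2.1}$$

where $B$ is $m\times k$ and $b\ge0$. The columns, or *actions*, are divided into non-empty sets $A_1,\dots,A_m$, one for each row, or *state*. For $j\in A_i$ we have $B_j=e_i-p_j$, where $e_i$ is a unit vector and $p_j\ge0$.

A *decision* $\delta\in\Delta=\prod_i A_i$ determines a matrix $P_\delta$ with rows $p_{\delta(i)}'$ and a reward vector $c^\delta$. Put

$$\mathscr L(v)=\max_{\delta\in\Delta}(P_\delta v+c^\delta),\qquad D=\{v:\mathscr L(v)\le v\}=\{v:B'v\ge c\}.$$

Write $\rho$ for the spectral radius. By a *process* we mean data satisfying the following, which amounts to conditions (2.4) of [10].

**Assumption A.** The set $D$ is non-empty, and $\rho(P_\delta)<1$ for some $\delta\in\Delta$.

A process is *ordinary* if the entries of each $p_j$ sum to at most one. For $W\subseteq R^m$, let $L(W)$ be the set of vectors lying below some element of $W$. We use these facts from [3, 9, 10].

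PROPOSITION 2.1:

1. *$D$ has a least element $v^*$. It solves the dual of (2.1), and $v^*=P_\delta v^*+c^\delta$ for some $\delta$ with $\rho(P_\delta)<1$.*
2. *Each iterate $\mathscr L^n$ is isotone and has convex coordinates.*
3. *The set $C=\{v:\mathscr L^n(v)\to v^*\}$ is convex, contains $v^*$, and satisfies $L(C)\subseteq C$.*

A set $S\subseteq R^r$ is a *section* of $C$ if $S=\{x:\psi(x)\in C\}$ for an injective affine map $\psi:R^r\to R^m$. The coefficients of $\psi$ may be any real numbers.

We write $v^n=\mathscr L^n(v)$, $e$ for a vector of ones, and $\|\cdot\|$ for the maximum norm. A strict inequality between vectors is strict in every coordinate. For a set $G$ of states, $v_G$ is the corresponding subvector and $P_\delta^G$ the principal submatrix. There is an *arc* from $i$ to $l$ if the $l$-th entry of $p_j$ is positive for some $j\in A_i$. The letter $K$ denotes constants that may change from line to line.

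## 3. SPECTRAL RADII AND THE STRUCTURE OF C

The first lemma is of a standard kind; compare [10, 15].

LEMMA 3.1: *Consider a finite family of non-negative square matrices $P$ whose rows can be chosen independently.*

(a) *If every $\rho(P)\le1$ and the union of their graphs is strongly connected, then some $d>0$ satisfies $Pd\le d$ for all $P$.*

(b) *If every $\rho(P)<\theta$, then some $d>0$ satisfies $Pd\le\theta d$ for all $P$.*

(c) *If every $\rho(P)\ge\theta$, then some non-zero $d\ge0$ satisfies $Pd\ge\theta d$ for all $P$.*

*Proof:* Apply Brouwer's theorem to $d\mapsto d+\max_P Pd$, normalized to the unit simplex. This gives a non-zero $d\ge0$ with $\max_PPd=\lambda d$. One matrix attains the maximum in all rows, so $\lambda\le1$ in case (a). If $d_i=0$, then $d$ vanishes at every successor of $i$. Hence $d>0$.

For (b), add a small $\varepsilon>0$ to every entry, divide by $\theta$, and use (a). For (c), add $\varepsilon$ and use the minimum in place of the maximum. The eigenvector is then positive, so $\lambda$ is the spectral radius of a perturbed matrix and $\lambda\ge\theta$. Take a limit point as $\varepsilon\to0$. □

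In this section we translate the origin so that $v^*=0$. Then $c\le0$. Call action $j$ *tight* if $c_j=0$, and let $\Delta^*$ be the set of decisions using only tight actions. Near the origin only tight actions attain the maximum in $\mathscr L$.

Let $\delta^*$ attain $\rho_0=\min_{\delta\in\Delta^*}\rho(P_\delta)<1$, and fix $\gamma\in(\rho_0,1)$. For every $v$,

$$v^n\ge P_{\delta^*}^nv\ge-K\|v\|\gamma^ne. \tag{3.1}$$

Call a non-zero $\pi\ge0$ *persistent* if $\pi'P_\delta=\lambda\pi'$ for some $\delta\in\Delta^*$ and $\lambda\ge1$. Let $J$ consist of the states reachable by zero or more tight actions from the support of a persistent vector. Let $N$ be its complement. No tight action leads from $J$ to $N$.

For each $i\in J$ choose a vector

$$(q^i)'=\pi'P_{\delta_1}\cdots P_{\delta_s}$$

with positive $i$-th entry, where $\pi$ is persistent, $s\ge0$, and $\delta_1,\dots,\delta_s\in\Delta^*$. The sum $q=\sum_{i\in J}q^i\ge0$ has support $J$. Define the closed convex set

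$$Z=\{v:q'v^n\le0\text{ for all }n\ge0\}.$$

Finally, put $\rho_1=\max_{\delta\in\Delta^*}\rho(P_\delta^N)$, with $\rho_1=0$ if $N$ is empty.

LEMMA 3.2: *We have $C\subseteq Z$ and $\rho_1<1$. Moreover, $\|v_J^n\|\le K\|v\|\gamma^n$ for all $v\in Z$.*

*Proof:* With the data defining $q^i$,

$$\pi'v^{n+s}\ge\pi'P_\delta^nP_{\delta_1}\cdots P_{\delta_s}v=\lambda^n(q^i)'v.$$

Thus $v\in C$ implies $q'v\le0$. All iterates of a point of $C$ lie in $C$, so $C\subseteq Z$. The bound on $v^n_J$ follows from $q'v^n\le0$ and (3.1).

Suppose $\rho(P_\delta^N)\ge1$ for some $\delta\in\Delta^*$. We may take $\delta=\delta^*$ on $J$. A left Perron vector of $P_\delta$ is persistent, so it is supported in $J$. It then gives an eigenvalue at least one of $P_{\delta^*}^J$, a contradiction. □

It follows that there is a constant $K_1$ such that, for every $v\in Z$ and every action $j$,

$$|(p_j)_J'\,v_J^n|\le K_1\|v\|\gamma^n. \tag{3.2}$$

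Apply Lemma 3.1(b) to the tight decisions on $N$ and take a small multiple of the resulting vector. Since all other actions have negative rewards, we obtain $w\in R^N$ and $\eta>0$ with $0<w\le e$ and

$$P_\delta^Nw+c_N^\delta\le w-2\eta e\qquad(\delta\in\Delta).$$

Taking $\delta$ tight shows that $w-2\eta e\ge0$. Since $c\le0$, we also have

$$P_\delta^N(\lambda w)+c_N^\delta\le\lambda(w-2\eta e)\qquad(\delta\in\Delta,\ 0\le\lambda\le1). \tag{3.3}$$

A *class* is a strongly connected component of the graph induced on $N$ by all actions. A class $G$ is *expanding* if $\rho(P_\delta^G)>1$ for some $\delta\in\Delta$. Let $H$ consist of the expanding classes and all states reachable from them within $N$. Arcs from $H$ end in $H\cup J$.

THEOREM 3.3: *A vector $v$ belongs to $C$ if and only if $v\in Z$ and, for some $n$,*

$$K_1\|v\|\gamma^n<\eta\quad\text{and}\quad v_H^n\le w_H. \tag{3.4}$$

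*The same holds with $v_H^n<w_H$ in (3.4).*

*Proof:* Necessity, with strict inequality, follows from Lemma 3.2 and $w>0$.

For sufficiency, we already know that $v_J^n\to0$. By (3.1), only upper bounds are needed on the other coordinates. Let $\lambda_n$ be the least non-negative number with $v_H^n\le\lambda_nw_H$. When $\lambda_n\le1$, (3.2) and (3.3) give

$$v_H^{n+1}\le\lambda_n(w_H-2\eta e)+K_1\|v\|\gamma^ne.$$

Hence (3.4), once true, remains true. From then on $\lambda_{n+1}\le(1-2\eta)\lambda_n+O(\gamma^n)$, so $v_H^n\to0$.

Order the remaining classes so that arcs leaving a class end in $J$, in $H$, or in an earlier class. Let $G$ be one of them, and assume convergence on the earlier ones. Lemma 3.1(a) gives $d>0$ with $P_\delta^Gd\le d$ for all $\delta$. Fix $\lambda\in(0,1]$, and let $\alpha_n$ be the least non-negative number with $v_G^n\le\lambda w_G+\alpha_nd$. By (3.3),

$$v_G^{n+1}\le\lambda w_G+\alpha_nd-2\lambda\eta e+o(1).$$

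Thus $\alpha_{n+1}\le\max(0,\alpha_n-\beta)$ for some $\beta>0$ and all large $n$. Eventually $v_G^n\le\lambda w_G$. As $\lambda$ was arbitrary, $v_G^n\to0$. □

THEOREM 3.4: *Every process has the following properties.*

(a) *$C$ is the intersection of a closed convex set and an open set.*

(b) *If $\rho(P_\delta)\le1$ for all $\delta\in\Delta$, then $C$ is closed.*

(c) *$C$ is open if and only if $B'v>c$ for some $v$.*

(d) *Put $\bar\rho=\max(\rho_0,\rho_1)<1$. Then $\limsup_n\|v^n-v^*\|^{1/n}\le\bar\rho$ for every $v\in C$, with equality for some $v\in C$.*

*Proof:* The strict form of (3.4) is an open condition on $v$, which gives (a). In case (b), $H$ is empty, so $C=Z$.

If $B'v>c$, then $v\ge v^*=0$ and $P_\delta v<v$ for every $\delta\in\Delta^*$. Hence there is no persistent vector, $Z=R^m$, and $C$ is open. Conversely, if $C$ is open, it contains a positive vector. Then $q=0$, $J$ is empty, and $B'w>c$. This proves (c).

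For (d), let $\bar\rho<\theta<1$ and choose $\gamma\in(\rho_0,\theta)$. Take $d>0$ with $P_\delta^Nd\le\theta d$ for all $\delta\in\Delta^*$. For $v\in C$, let $\alpha_n$ be the least non-negative number with $v_N^n\le\alpha_nd$. Eventually only tight actions are used, so $\alpha_{n+1}\le\theta\alpha_n+O(\gamma^n)$. Together with (3.1) and Lemma 3.2, this gives $\|v^n\|=O(\theta^n)$.

If $\rho_1>0$, take a right Perron vector of a matrix attaining $\rho_1$ and extend it by zero on $J$. For a small positive multiple $v$ of this vector, induction shows that $v^n_J=0$ and that $0\le v^n_N\le\varepsilon\theta^nd$ for a small $\varepsilon$, only tight actions being used. So $v\in C$, while $v^n\ge\rho_1^nv$.

For $\rho_0$, Lemma 3.1(c) gives a non-zero $z\ge0$ with $P_\delta z\ge\rho_0z$ for all $\delta\in\Delta^*$. The vector $v=-\varepsilon z$ lies in $C$. For small $\varepsilon$ its orbit stays near the origin by (3.1), and so $v^n\le-\varepsilon\rho_0^nz$. □

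## 4. THE CLOSED CASE

The set $Z$ is defined by infinitely many conditions. We now show that they can cut out any closed convex set.

We start with three states, only one of which offers a choice. Define

$$h_0(u)=\left(\frac{u_1+2u_2+u_3}{4},\ \max\Big\{u_2,\frac{u_1+u_3}{2}\Big\},\ \frac{u_2+u_3}{2}\right),$$

$$g(t)=(2t-2-t^2,\ -t^2,\ 2t-t^2),\qquad T(t)=2\min(t,1-t).$$

The next lemma is a form of the classical relation between the tent map $T$ and the parabola, which is also used in [17].

LEMMA 4.1: *For $0\le t\le1$ we have $h_0(g(t))=\frac14g(T(t))$.*

*Proof:* Both sides equal $\big(t-t^2-\frac12,\ -\min(t,1-t)^2,\ t-t^2\big)$. □

Fix $r\ge1$. For $a=1,\dots,2r$, the set

$$O_a=\{2^i/(2^a+1):1\le i\le a\}$$

is a periodic orbit of $T$ with least period $a$. These orbits are therefore disjoint. Choose a rational $\kappa>0$ such that $\kappa\le\omega^2$ and $4\kappa\le(\omega-\tilde\omega)^2$ for all distinct points $\omega,\tilde\omega$ of their union.

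List the $2r$ affine functions $z_i\pm\kappa$ on $R^r$ as

$$\ell_a(z)=z_{i(a)}+\beta_a,\qquad a=1,\dots,2r,$$

with $\ell_1(z)=z_1-\kappa$. For $\omega\in O_a$, put

$$\pi_\omega=\left(\frac{\omega^2-\beta_a}{2},\ 1-\omega,\ \omega-\frac{\omega^2-\beta_a}{2}\right).$$

This is a probability vector, and

$$\pi_\omega'g(t)=\beta_a-(t-\omega)^2. \tag{4.1}$$

The process $\mathcal M_r$ has $r+4$ states and zero rewards. Write $v=(u,y,z)\in R^3\times R\times R^r$. Its operator is

$$
\begin{aligned}
u_1&\mapsto h_0(u)_1,\\
u_2&\mapsto h_0(u)_2,\\
u_3&\mapsto\max\{h_0(u)_3,\ y,\ 0\},\\
y&\mapsto\tfrac14\max_{a,\ \omega\in O_a}\big(y+\pi_\omega'u+z_{i(a)}\big),\\
z&\mapsto\tfrac14z.
\end{aligned}\tag{4.2}
$$

All coefficients are rational and non-negative, and each action has total probability at most one. A decision using $(u_1+u_3)/2$ in the second state and $0$ in the third has spectral radius below one. Thus $\mathcal M_r$ is an ordinary process with $v^*=0$. Its convergence set is a convex cone.

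THEOREM 4.2: *Let $W$ be a non-empty compact convex subset of $\{z\in R^r:\|z\|\le\kappa/2\}$. There is a real $t\in(0,1]$ such that the convergence set of $\mathcal M_r$ satisfies*

$$\{z\in R^r:(g(t),-2,z)\in C\}=L(W).$$

*Proof:* Define

$$f(t,z)=\max_{a,\ \omega\in O_a}\big(\ell_a(z)-(t-\omega)^2\big),\qquad \Sigma_n(z)=\sum_{i=0}^{n-1}f(T^i(t),z).$$

We shall choose $t$ so that

$$\Sigma_n(z)\le2\quad(z\in W,\ n\ge0),\qquad \sup_n\Sigma_n(z)=\infty\quad(z\notin L(W)). \tag{4.3}$$

*Step 1: (4.3) suffices.* Delete the last two actions of the third state. By Lemma 4.1 and (4.1), the orbit of $v=(g(t),-2,z)$ becomes

$$4^{-n}\big(g(T^n(t)),\ \Sigma_n(z)-2,\ z\big). \tag{4.4}$$

This tends to zero, since $\Sigma_n(z)=O(n)$. Its third coordinate is non-negative. If $z\in W$, its fourth coordinate is non-positive, so restoring the deleted actions changes nothing. Hence $v\in C$. Proposition 2.1 extends this to $z\in L(W)$.

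For every $z$, (4.4) is a lower bound on the true orbit. If $z\notin L(W)$, choose $n$ with $\Sigma_n(z)\ge3$. Then

$$u_3^{n+1}\ge y^n\ge4^{-n},\qquad u_1^{n+1}\ge-\tfrac12\,4^{-n}.$$

Consequently $u_2^{n+2}>0$. The second coordinate never decreases, so $v\notin C$.

*Step 2: prescribing the orbit of $t$.* We join pieces of periodic orbits, a familiar device in dynamics [12]. An *$a$-run* is a finite sequence of consecutive points of the orbit $O_a$. Let $\omega_0,\omega_1,\dots$ be any infinite concatenation of runs.

Let $\phi_i$ be the inverse branch of $T$, either $s\mapsto s/2$ or $s\mapsto1-s/2$, that takes $T(\omega_i)$ to $\omega_i$. The limits

$$t_i=\lim_{n\to\infty}\phi_i\circ\cdots\circ\phi_n(0)$$

exist and satisfy $t_i=\phi_i(t_{i+1})$. Thus $t_i=T^i(t)$ for $t=t_0$. At the last index of a run, $|t_i-\omega_i|\le\frac12$, and the error is halved at each preceding index of that run. The errors over a run therefore sum to at most one.

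The function $f$ is 2-Lipschitz in $t\in[0,1]$. For $\omega\in O_a$ we have $f(\omega,z)\ge\ell_a(z)$. Equality holds for $z\in W$, because every $|\ell_{\tilde a}(z)|\le3\kappa/2$ and every other term carries a penalty of at least $4\kappa$. So an $a$-run of length $n$, or the first $n$ terms of a longer one, contributes to $\Sigma$

$$\text{at least }n\ell_a(z)-2\ \text{ for all }z,\qquad\text{at most }n\ell_a(z)+2\ \text{ for }z\in W. \tag{4.5}$$

*Step 3: choosing the runs.* Call a tuple $(n_1,\dots,n_{2r})$ of non-negative integers *admissible* if $\ell=\sum_an_a\ell_a$ is at most $-4r$ on $W$. Such tuples exist, since $\ell_1\le-\kappa/2$ on $W$. The *block* of the tuple consists of an $a$-run of length $n_a$ for each $a$. By (4.5), it contributes at most $0$ on $W$, and at least $\ell(z)-4r$ at every $z$.

Enumerate the admissible tuples so that each occurs infinitely often. At stage $l$, let $\nu$ be the length of the block of the $l$-th tuple, and do the following.

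1. Append a 1-run of length at least $2(\nu+2)/\kappa$. Let $s_l$ be the total length constructed so far.
2. Append $l\,s_l$ copies of the block.

Let $t$ be given by Step 2. Since $\omega_0=2/3$, we have $t>0$.

Fix $z\in W$ and suppose the sum is at most $0$ when a stage begins. It is at most $2$ during the first run, and at most $-\nu$ at the end of that run. Complete blocks do not increase it. An incomplete block adds at most $\nu$, because $f\le3\kappa/2\le1$ on $W$. The sum is therefore at most $0$ for the rest of the stage. Induction proves the first half of (4.3).

Now fix $z\notin L(W)$. Separating $z$ from the closed convex set $L(W)$ gives a probability vector $p$ with

$$p'z>\sigma:=\max_{x\in W}p'x.$$

We may take $p$ rational. Choose a rational $\beta$ with $\sigma<\beta<\min(p'z,\kappa)$. As $|\beta|<\kappa$, the function $x\mapsto p'x-\beta$ is a rational convex combination of the $\ell_a$. A suitable large multiple $\ell$ of it comes from an admissible tuple and has $\ell(z)\ge4r+1$. At the end of each stage $l$ using this tuple, the sum is at least

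$$s_l\Big(l-\max_{0\le s\le1}|f(s,z)|\Big).$$

These numbers are unbounded, which proves the second half. □

THEOREM 4.3:

(a) *Every closed convex set $S\subseteq R^r$ containing no line is a section of the convergence set of the single process $\mathcal M_{r+1}$.*

(b) *For any $S\subseteq R^r$ the following are equivalent:*

1. *$S$ is closed and convex;*
2. *$S$ is a section of $C$ for an ordinary process with $r+5$ states, rational probabilities and zero rewards;*
3. *$S$ is a section of $C$ for a process with $\rho(P_\delta)\le1$ for all $\delta$.*

*Proof:* (a) The empty set is obtained by fixing $u_2=1$, so let $S$ be non-empty. The closed cone $\widehat S\subseteq R^{r+1}$ generated by $\{1\}\times S$ has $S$ as its section at height one. It contains no line and hence has a compact base.

Put $E=\{z\in R^{r+1}:e'z=0\}$. A linear isomorphism from $R^{r+1}$ onto $R\times E$ takes $\widehat S$ to the cone generated by $\{1\}\times W$, where $W\subset E$ is compact, convex and small enough for Theorem 4.2. With $t$ from that theorem, consider the convex cone

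$$\Gamma=\{(\tau,z)\in R\times E:(\tau g(t),-2\tau,z)\in C\}.$$

Its section at $\tau=1$ is $L(W)\cap E=W$. If $(0,z)\in\Gamma$, then $W+z\subseteq W$, so $z=0$. If $\tau<0$, the initial value $u_2=-\tau t^2$ is positive, so $(\tau,z)\notin\Gamma$. Thus $\Gamma$ is the cone generated by $\{1\}\times W$, and (a) follows.

(b) A non-empty closed convex set is linearly isomorphic to $S_0\times R^l$, where $S_0\subseteq R^{r-l}$ contains no line. Apply (a) to $S_0$ and add $l$ states whose operator is identically zero. This proves 1 → 2. The implication 2 → 3 is immediate, and 3 → 1 follows from Proposition 2.1 and Theorem 3.4(b). □

For example, the convergence set of the seven-state process $\mathcal M_3$ has every compact convex plane set as a section. In particular it is not semialgebraic.

The action that keeps $u_2$ unchanged is a zero column of $B$, which is allowed in [10] but not in [9]. It can be avoided at the cost of one state. Make two copies of the second state, let this action lead from each copy to the other, and give the copies equal starting values.

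## 5. THE OPEN CASE

We return to arbitrary processes, with the notation and normalization of Section 3. The main point is that orbits on $H$ separate exponentially fast for as long as (3.4) fails.

LEMMA 5.1: *Fix $\bar v\in C$ and $R_0\ge\|\bar v\|$. There is a constant $K$ with the following property. If $u\in C$, $\|u\|\le R_0$, $0<\varepsilon\le\frac12$, and $v=(1-\varepsilon)u+\varepsilon\bar v$, then*

$$v_H^n\le w_H\quad\text{for all }n\ge K\log(1/\varepsilon).$$

*Proof:* We first bound $u_H^n$ from above, uniformly in $n$ and in $u\in C$ with $\|u\|\le R_0$. By (3.1), all these iterates have a common lower bound. For an expanding class $G$, choose $\delta$ and a non-zero $\pi\ge0$ with $\pi'P_\delta^G=\lambda\pi'$ and $\lambda>1$. Then

$$\pi'u_G^{n+1}\ge\lambda\pi'u_G^n-K.$$

Since the orbit converges, $\pi'u_G^n\le K/(\lambda-1)$ for every $n$. This bounds the coordinates in the support of $\pi$. An arc from $i$ to $l$ gives $u_i^{n+1}\ge p\,u_l^n-K$ for some $p>0$, so upper bounds pass along arcs. Hence $u_H^n\le R_1e$ for some $R_1>0$. The same bound applies to $v$.

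Let $M$ be the largest row sum of any $P_\delta$, and put $\xi=\varepsilon\eta/(2M+4)$. By Theorem 3.4(d) and (3.2), there is an $n_1=O(\log(1/\varepsilon))$ such that, for $n\ge n_1$, both $\|\bar v^n\|$ and the left side of (3.2), for $u$ and for $v$, are at most $\xi$.

Suppose $v_i^n>w_i$, where $i\in H$, $n=n_1+s$ and $s\ge1$. For $0\le l<s$, let $\delta_l$ attain the maximum in the step from $v^{n-l-1}$ to $v^{n-l}$. By (3.3) and $\xi\le\eta$,

$$v_H^{n-l}-w_H\le P_{\delta_l}^H(v_H^{n-l-1}-w_H)-\eta e. \tag{5.1}$$

Using the same decision in the orbit of $u$ gives

$$u_H^{n-l}-v_H^{n-l}\ge P_{\delta_l}^H(u_H^{n-l-1}-v_H^{n-l-1})-2\xi e. \tag{5.2}$$

Put $\mu_0=e_i$, $\mu_{l+1}'=\mu_l'P_{\delta_l}^H$, and $\sigma_l=(\mu_0+\dots+\mu_{l-1})'e$. Iterating (5.1), and using $v_i^n>w_i$ and $w>0$, we obtain

$$\eta\sigma_l\le\mu_l'v_H^{n-l}\le R_1\mu_l'e\qquad(1\le l\le s). \tag{5.3}$$

Since $\sigma_1=1$ and $\sigma_{l+1}=\sigma_l+\mu_l'e$, it follows that $\sigma_s\ge(1+\eta/R_1)^{s-1}$.

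Convexity gives $v^{n_1}\le(1-\varepsilon)u^{n_1}+\varepsilon\xi e$, and therefore

$$u^{n_1}-v^{n_1}\ge\frac{\varepsilon}{1-\varepsilon}v^{n_1}-\xi e.$$

Now iterate (5.2). By (5.3) with $l=s$, and $\mu_s'e\le M\sigma_s$,

$$R_1\ge u_i^n-v_i^n\ge\big(\varepsilon\eta-(M+2)\xi\big)\sigma_s=\tfrac12\varepsilon\eta\sigma_s.$$

Thus $s=O(\log(1/\varepsilon))$, and the same is true of $n$. □

Say that a polyhedron has *size* at most $\nu$ if it is an affine image of a polyhedron defined by $\nu$ linear inequalities and any number of equations.

THEOREM 5.2: *Let $S\subset R^r$ be a bounded open section of the convergence set of any process, and let $x_0\in S$. There is a constant $K$ such that, for each $0<\varepsilon\le\frac12$, some polyhedron $Q$ of size at most $K\log(1/\varepsilon)$ satisfies*

$$(1-\varepsilon)S+\varepsilon x_0\subseteq Q\subseteq S.$$

*Proof:* Let $S=\psi^{-1}(C)$, and let $R_0$ bound $\|\psi\|$ on the closure of $S$. Choose $n=O(\log(1/\varepsilon))$ large enough for Lemma 5.1 with $\bar v=\psi(x_0)$, and such that $K_1R_0\gamma^n<\eta$. Put

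$$Q=\{x:\mathscr L^n(\psi(x))_H\le w_H\}.$$

By isotonicity, $Q$ is the projection of the solution set of

$$y^0=\psi(x),\qquad y^{l+1}\ge\mathscr L(y^l)\quad(0\le l<n),\qquad y_H^n\le w_H,$$

where $y^0,\dots,y^n$ are new variables. This system has at most $nk+m$ linear inequalities.

Lemma 5.1 gives the first inclusion. If $x$ is a boundary point of $S$, then $\psi(x)\in Z$ because $Z$ is closed, and $\psi(x)\notin C$ because $S$ is open. Theorem 3.3 shows that $x\notin Q$. The convex set $Q$ contains $x_0$ and misses the boundary of $S$, so $Q\subseteq S$. □

Open sections can nevertheless be curved, and the closure of an open convergence set can be as varied as the sets of Section 4.

PROPOSITION 5.3: *For each $r\ge1$ there are processes with rational data and open convergence sets such that, respectively:*

(a) *the open Euclidean ball in $R^r$ is a section of $C$;*

(b) *every non-empty compact convex subset of $R^r$ is a section of the closure of $C$.*

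*Proof:* Let $h$ be an operator of the form $\max_\delta P_\delta v$ in which all rows are probability vectors. The largest coordinate of $h^n(v)$ decreases to a limit $\varphi(v)$. The function $\varphi$ is 1-Lipschitz, and $\varphi(v+\alpha e)=\varphi(v)+\alpha$. Consider the process

$$\mathscr L(v)=\max\{2h(v),-e\}.$$

Here $v^*=-e$ and $\mathscr L(-e/2)<-e/2$, so $C$ is open. Every negative vector reaches $-e$ in finitely many steps.

Since $\mathscr L^n(v)\ge2^nh^n(v)$, every $v\in C$ has $\varphi(v)<0$. The converse holds provided that

$$\max_i h^n(v)_i-\min_i h^n(v)_i\le2^{-n}\quad\text{for all }n. \tag{5.4}$$

Indeed, let $n$ be the first index with $h^n(v)<0$. For $l<n$, (5.4) gives $2^lh^l(v)\ge-e$, so $\mathscr L^l(v)=2^lh^l(v)$. Hence $\mathscr L^n(v)<0$.

(a) Let $h$ be the product of $r$ copies of $h_0$. Its states are the tuples $i\in\{1,2,3\}^r$, its actions are tuples of actions, and its components move independently. On a vector that is a sum of functions of the separate components, it acts by applying $h_0$ to each summand. For $t\in R^r$, put

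$$\psi(t)_i=\frac1{4r}\Big[\sum_{l=1}^r\big(g(t_l)_{i_l}+(t_l-\tfrac12)^2\big)-\frac1{16}\Big].$$

The quadratic terms cancel, so $\psi$ is affine. It is injective because $g(t_l)_3-g(t_l)_2=2t_l$. For $t\in[0,1]^r$, Lemma 4.1 gives (5.4) and

$$\varphi(\psi(t))=\frac1{4r}\Big[\sum_{l=1}^r(t_l-\tfrac12)^2-\frac1{16}\Big].$$

The section thus meets the unit cube in the central open ball of radius $\frac14$. Being convex, it equals that ball.

(b) Obtain $h$ from $\mathcal M_{r+1}$ by adding an absorbing state that receives all missing probability. When that state has value zero, $h$ acts as (4.2). Place a small affine copy $W$ of the given set in the hyperplane $E$ of Theorem 4.3. Take $t$ from Theorem 4.2, and put $\psi(z)=\tau(g(t),-2,z,0)$ for $z\in E$.

If $z\in W$, then (4.4) shows that $\varphi(\psi(z))=0$ and, for a sufficiently small fixed $\tau>0$, that (5.4) holds. Hence $\psi(z)-\varepsilon e\in C$ for every $\varepsilon>0$. If $z\in E\setminus W$, Step 1 of Theorem 4.2 gives $\varphi(\psi(z))>0$, so $\psi(z)$ is outside the closure of $C$. □

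Let $\Omega_n$ be the set of real symmetric positive definite $n\times n$ matrices of trace one, regarded as an open subset of its affine hull. Fawzi showed that the $3\times3$ semidefinite cone has no exact second-order cone representation [5], and gave lower bounds for polyhedral approximation as $n$ grows [6]. We need a bound for $n=3$ as the error tends to zero. The proof combines the factorization argument of Yannakakis [16] with the smoothing effect of averages over circles. It was suggested by the discrepancy bound for three-dimensional inner products in [8].

LEMMA 5.4: *There is an absolute constant $c_0>0$ such that, if $0<\varepsilon\le\frac1{16}$ and a polyhedron $Q$ of size at most $\nu$ satisfies*

$$(1-\varepsilon)\Omega_3+\varepsilon I/3\subseteq Q\subseteq\Omega_3,$$

*then $\nu+1\ge c_0\,\varepsilon^{-1/16}$.*

*Proof:* Let $x,y$ range over unit vectors in $R^3$. Since $Q$ is closed, it contains $(1-\varepsilon)xx'+\varepsilon I/3$. Choose a preimage of this point in the polyhedron defining $Q$. Let $f_1(x),\dots,f_\nu(x)$ be its slacks, and put $f_0=1$. The function $X\mapsto y'Xy$ is non-negative on $Q$. Farkas' lemma therefore gives multipliers $g_l(y)\ge0$ with

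$$(1-\varepsilon)(x'y)^2+\varepsilon/3=\sum_{l=0}^{\nu}f_l(x)g_l(y). \tag{5.5}$$

The choices can be made semialgebraic, hence Borel. Each product is at most one for all $x,y$. After discarding identically zero products and rescaling, we may assume $0\le f_l,g_l\le1$.

Let $\mathbb E_t$ denote the rotation-invariant average over pairs with $x'y=t$. For bounded Borel functions $F,G$ on the sphere, the Funk–Hecke formula [4] gives

$$\mathbb E_t\,F(x)G(y)=\sum_{n\ge0}\Lambda_n(t)\langle F_n,G_n\rangle.$$

Here $F_n,G_n$ are the spherical harmonic components of degree $n$, the inner product uses the uniform probability measure, and $\Lambda_n$ is the Legendre polynomial with $\Lambda_n(1)=1$.

For $n\ge1$ and $|t|\le\frac12$, Bernstein's inequality [13, Theorem 7.3.3] gives $|\Lambda_n(t)|\le Kn^{-1/2}$. The identity $(1-t^2)\,d\Lambda_n/dt=n(\Lambda_{n-1}-t\Lambda_n)$ then bounds the derivative by $Kn^{1/2}$. Consequently, for $0\le t\le\frac12$,

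$$|\Lambda_n(t)-\Lambda_n(0)|\le K\min(n^{-1/2},\,tn^{1/2})\le K\sqrt t.$$

Since $\Lambda_0$ is constant, the Cauchy–Schwarz inequality yields

$$|\mathbb E_t\,F(x)G(y)-\mathbb E_0\,F(x)G(y)|\le K\sqrt t\qquad(0\le F,G\le1). \tag{5.6}$$

Put $\Phi(t)=\sum_l\mathbb E_t\,f_l(x)^{1/8}g_l(y)^{1/8}$. By (5.5), $\Phi(0)\le(\nu+1)\varepsilon^{1/8}$. By (5.5) and subadditivity of the eighth root, $\Phi(t)\ge(t^2/2)^{1/8}$. Applying (5.6) to each term gives

$$(t^2/2)^{1/8}\le(\nu+1)\big(\varepsilon^{1/8}+K\sqrt t\,\big).$$

Take $t=\varepsilon^{1/4}$. □

The closed and open cases can now be compared on one family of sets.

THEOREM 5.5: *Let $n\ge2$. The closure of $\Omega_n$ is a section of the convergence set of an ordinary process. The set $\Omega_n$ itself is a section of the convergence set of some process if and only if $n=2$.*

*Proof:* The first statement follows from Theorem 4.3. The set $\Omega_2$ is an open disc, so Proposition 5.3(a) applies to it. If $\Omega_3$ were a section, Theorem 5.2 would contradict Lemma 5.4 for small $\varepsilon$. For $n>3$, the map $X\mapsto\operatorname{diag}\big(X/2,\ I/(2n-6)\big)$ exhibits $\Omega_3$ as a section of $\Omega_n$, so $\Omega_n$ is excluded as well. □

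Theorem 4.3 characterizes the closed sections completely. For bounded open sections, Theorem 5.2 gives only a necessary condition, and we do not have a full characterization.
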